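\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bt}{\bar\theta}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Hysteresis in spike and slab variational Bayes\\ for high dimensional logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike and slab variational Bayes (VB) for logistic regression is computed by locally minimizing a non-convex objective built on the Jaakkola--Jordan bound. We determine what this procedure returns. For well-conditioned Gaussian designs, with nearly linear sparsity and no condition on the smallest signal, every sparse local minimizer has inclusion probabilities close to $0$ or $1$. It is essentially a stopping point of stepwise regression, with a higher threshold for entering the model than for staying in it. For independent features we characterize the models selected by all sparse local minimizers and by the iterates of the algorithm. The two thresholds are $1/\rho$ and $\rho$ times the one set by the prior, where $\rho<1$ is the ratio of the Fisher information to the curvature of the bound. This yields three sharp transitions for the false discovery rate, and the exact undercoverage of marginal credible intervals together with a correction.
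\end{abstract}

\section{Introduction}

Consider independent pairs $(x_1,y_1),\dots,(x_n,y_n)$ in $\R^p\times\{0,1\}$ that follow the logistic regression model
\begin{equation}\label{model}
P(y_i=1\mid x_i)=\Psi(\alpha+x_i^T\theta),\qquad \Psi(t)=\frac{e^t}{1+e^t}.
\end{equation}
The known offset $\alpha$ allows for unbalanced classes and may be taken to be zero. We are interested in the case where $p\ge n$ and the true parameter $\theta_0$ has only $s$ non-zero coordinates.

A standard scalable Bayesian method for this problem puts a spike and slab prior on $\theta$ and approximates the posterior by a product of spike and slab distributions \cite{carbonetto2012,rsc2020}. Its attraction over penalized likelihood is that each feature receives an inclusion probability and a credible interval. Ray, Szab\'o and Clara \cite{rsc2020} proved that the global Kullback--Leibler (KL) minimizer contracts at the optimal rate when $n$ is at least of order $s^2\log p$. They also observed low false discovery rates and good coverage in simulations, and left open whether these two properties hold in general.

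Contraction theory cannot answer these questions, because it concerns a distribution that is not computed. The algorithm replaces the likelihood by the lower bound of Jaakkola and Jordan \cite{jaakkola2000}, and it searches only for a local minimizer of the resulting objective. We show that these two approximations interact and change the selected model at leading order. The bound is more curved than the likelihood, so a coefficient that is in the model looks more significant than it is, while one that is outside looks less significant. Whether a feature is selected therefore depends on whether it was selected before. We call this \emph{hysteresis}.

Let $L$ be the prior cost of one feature on the log-likelihood scale, and let $\rho<1$ be the ratio of the two curvatures. For sparsity up to $n^{1-c}$, with $c>0$ arbitrary, we prove the following.
\begin{itemize}
\item Under any well-conditioned Gaussian design, no sparse local minimizer reports an intermediate inclusion probability. Its model is essentially a stopping point of stepwise regression \cite{efroymson1960}, with a score test to enter and a Wald test to stay (Theorem \ref{thm:stepwise}).
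\item For independent features, the models of the sparse local minimizers are essentially all the sets that contain the features with squared $z$-statistic above $2L/\rho$ and avoid those below $2\rho L$ (Theorem \ref{thm:landscape}). Between these thresholds the algorithm keeps the decisions of its starting model (Theorem \ref{thm:algorithm}).
\item The false discovery proportion has sharp transitions at $L/\log(p/s)=\rho$, $1$ and $1/\rho$. These decide whether it vanishes for some, for the best and for all sparse local minimizers (Theorem \ref{thm:fdr}).
\item Marginal credible intervals of level $2\Phi(q)-1$ cover at most a proportion $2\Phi(q\sqrt\rho)-1$ of the signals. One further pass over the data restores the nominal level (Theorem \ref{thm:coverage}).
\end{itemize}
The main new tool constructs local minimizers as global minimizers of a tilted objective, in which each feature has its own inclusion cost (Lemma \ref{lem:tilt}). It needs no convexity and no separation of the statistics from the thresholds.

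\textbf{Related work}. Rates for sparse VB are known for global minimizers \cite{rayszabo2022,rsc2020} and, in linear regression, for approximate global minimizers \cite{huang2026}. Iterates in linear regression are studied in \cite{huang2016,ormerod2017,pati2026}. In logistic regression, \cite{tang2025} studies variable selection by variational empirical Bayes, and \cite{lilu2026} proves an oracle Bernstein--von Mises theorem for the exact posterior under a minimum signal condition and $s^2\log p=o(n)$. Multiple testing with spike and slab posteriors is analysed for the sequence model in \cite{abraham2024,castillo2020}. Valid variational intervals in linear regression are constructed in \cite{castillo2024} by changing the variational family. None of these works describes the set of local minimizers.

Several of our ingredients have precedents. The Jaakkola--Jordan method is a mean-field approximation in an augmented model \cite{durante2019}, and its risk and stability without variable selection are treated in \cite{ghosh2022}. In fixed dimension, such approximations are known to underestimate variances \cite{han2019,wang2005}. Dependence on the starting point is well documented \cite{carbonetto2012,rayszabo2022}, and hysteresis was observed in \cite{kappen2014} for a related method in linear regression. A gap between entry and exit thresholds also occurs for iterative hard thresholding with a conservative step size \cite{beck2013,hazimeh2020}, which is the closest deterministic analogue of our mechanism.

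\textbf{Organization}. Section \ref{sec:setup} introduces the objective and the assumptions. Section \ref{sec:results} treats local minimizers, Section \ref{sec:algorithm} treats the algorithm and Section \ref{sec:discussion} discusses the scope of the results. Section \ref{sec:proofs} derives the theorems from five lemmas, which are proved in Section \ref{sec:technical}.

\section{Problem setup}\label{sec:setup}

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_{(k)}$ for the Euclidean norm of the $\lceil k\rceil$ entries of $u$ that are largest in absolute value. The support of $\theta_0$ is $S_0$, and $Z$ is a standard normal variable with distribution function $\Phi$. Positive constants $c,C$ may change between lines, and depend only on the fixed quantities in Assumption \ref{assump} and on $\eps$ where it appears. Both $a\lesssim a'$ and $a=\tO(a')$ \emph{hide logarithmic factors}: they mean $a\le(\log n)^Ca'$ and $|a|\le(\log n)^Ca'$, respectively. Limits are taken as $n\to\infty$.

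We measure coefficients on the scale of their standard errors. With $X$ the design matrix, put
$$\beta=\sqrt n\,\theta,\qquad b=\sqrt n\,\theta_0,\qquad A=(a_{ij})=X/\sqrt n .$$
For $\psi(t)=\log(2\cosh(t/2))$, the log-likelihood is
$\ell(\beta)=\sum_i\{(y_i-\tfrac12)(\alpha+(A\beta)_i)-\psi(\alpha+(A\beta)_i)\}$.
Its maximizer over vectors supported on $S$ is denoted by $\hat\beta^S$.

\subsection{The prior and the variational objective}

Under the prior, the $\theta_j$ are independent with law $(1-w)\delta_0+w\,\mathrm{Lap}(\lambda)$. Define
\begin{equation}\label{L}
\bl=\frac{\lambda}{\sqrt n},\qquad L=\log\Big(\frac{1-w}{w\lambda}\sqrt{\frac{2n}{\pi}}\Big),\qquad \nu=pe^{-L}.
\end{equation}
Up to an additive constant in $L$, the update equations of \cite{rsc2020} are those for this prior with $w=a_0/(a_0+b_0)$. Their main experiments take $a_0=b_0=\lambda=1$.

The variational family consists of the laws $Q=\prod_j[\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0]$ for $\beta$. The mean and variance of $\beta_j$ are $m_j=\gamma_j\mu_j$ and $v_j=\gamma_j\sigma_j^2+\gamma_j(1-\gamma_j)\mu_j^2$. Set
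$$t_i=\alpha+(Am)_i,\qquad V_i=\sum_ja_{ij}^2v_j,\qquad \eta_i=(t_i^2+V_i)^{1/2},\qquad \omega(\eta)=\frac{\tanh(\eta/2)}{2\eta}.$$
The Jaakkola--Jordan bound reads $\psi(t)\le\psi(\eta)+\omega(\eta)(t^2-\eta^2)/2$. Inserting it in the KL divergence from $Q$ to the posterior and optimizing its free parameters gives, up to a constant,
\begin{equation}\label{F}
F(Q)=D(m,v)+K(Q)+\bl E_Q\|\beta\|_1,
\end{equation}
where
\begin{align*}
D(m,v)&=\sum_i\big\{\psi(\eta_i)-(y_i-\tfrac12)t_i\big\},\\
K(Q)&=\sum_j\big\{\gamma_j\log\gamma_j+(1-\gamma_j)\log(1-\gamma_j)+\gamma_j(L-\log\sigma_j-\tfrac12)\big\}.
\end{align*}
Note that $D(m,0)=-\ell(m)$. The score and the curvature of the bound are
\begin{equation}\label{gd}
g_j=-\partial_{m_j}D=\sum_ia_{ij}\big(y_i-\tfrac12-\omega(\eta_i)t_i\big),\qquad d_j=2\partial_{v_j}D=\sum_i\omega(\eta_i)a_{ij}^2 .
\end{equation}
Local minimizers are taken with respect to $(\mu,\sigma,\gamma)$. They have $0<\gamma_j<1$, since the entropy has infinite slope at the endpoints. Every attracting fixed point of a descent method for $F$ is a local minimizer. The model selected by $Q$ is $S_Q=\{j:\gamma_j>1/2\}$.

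\subsection{Design matrix and sparsity assumptions}

The following assumption is in force throughout.

\begin{assump}\label{assump}
The numbers $B\ge1$, $\delta\in(0,1/2)$, $\kappa,\lambda>0$ and $\alpha\in\R$ are fixed. The data follow \eqref{model} with $\theta=\theta_0$ and $x_i\sim N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/B,B]$, and $\theta_0^T\Sigma\theta_0=\kappa^2$. Moreover,
$$n\le p\le n^B,\qquad n^{-B}\le w\le 1/2,\qquad s+\nu\le n^{1-2\delta}.$$
\end{assump}

In particular $L\asymp\log n$. The condition on $\nu$ is weak, since even for $w=1/2$ it allows $p$ to be almost $n^{3/2}$. We call $Q$ \emph{sparse} if $\sum_j\gamma_j\le n^{1-\delta}$. Our results are expressed through
\begin{equation}\label{rho}
I=E\Psi'(\alpha+\kappa Z),\qquad J=E\,\omega(\alpha+\kappa Z),\qquad \rho=I/J.
\end{equation}
Since $\Psi'(t)=\omega(t)\,t/\sinh t$, we have $0<\rho<1$. The first experiment of \cite{rsc2020} has $\alpha=0$ and $\kappa=2\sqrt2$, for which $\rho\approx0.65$. As $\kappa\to\infty$, $\rho$ tends to zero. As $\kappa\to0$ it tends to $\alpha/\sinh\alpha$, which is about $0.093$ for an outcome of prevalence $1\%$.

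\section{Main results}\label{sec:results}

\subsection{Local minimizers}

We first recall the statistics of stepwise regression. For a model $S$, let $\hat H=-\nabla^2\ell(\hat\beta^S)$ and let $\iota_j=1/((\hat H_{S\cup\{j\},S\cup\{j\}})^{-1})_{jj}$ be the information on $\beta_j$ adjusted for the other features in $S$. The Wald and score statistics are
$$W_j=\iota_j(\hat\beta^S_j)^2\quad(j\in S),\qquad R_j=(\partial_j\ell(\hat\beta^S))^2/\iota_j\quad(j\notin S).$$
A cost of $L$ per feature corresponds to comparing both with $2L$. Let $\hat d_j$ be the value of $d_j$ at $(m,v)=(\hat\beta^S,0)$, and put $\rho_j=\iota_j/\hat d_j$.

\begin{theorem}\label{thm:stepwise}
Fix $\eps>0$. With probability tending to one, the following holds for every sparse local minimizer $Q$ of $F$, with $S=S_Q$ and $k=s+\nu+\sum_j\gamma_j$.
\begin{enumerate}
\item[(i)] Every inclusion probability satisfies $\min(\gamma_j,1-\gamma_j)\le C/L$.
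\item[(ii)] The estimator $\hat\beta^S$ exists and $\|m-\hat\beta^S\|^2\le Ck/L$. For all $j$, $\sigma_j^2=(1+o(1))\rho_j/\iota_j$ and $\rho_j\le1-c$.
\item[(iii)] For all but $Ck/L^2$ indices,
$$W_j\ge(1-\eps)\,2\rho_jL\quad\text{if }j\in S,\qquad R_j\le(1+\eps)\,2L/\rho_j\quad\text{if }j\notin S.$$
\end{enumerate}
\end{theorem}

The output is thus close to the usual normal approximation in a single selected model, with variances that are too small. For independent features we can say which models occur. Define
$$\xi=\nabla\ell(b),\qquad z_j=\sqrt I\,b_j+\xi_j/\sqrt I,\qquad M(u)=\{j:z_j^2>2uL\}.$$
One may think of $z_j$ as the $z$-statistic for feature $j$ when all other coefficients are known. A relation between sets holds \emph{up to $r$ indices} if it holds after deleting at most $r$ indices. A sparse local minimizer is called \emph{best} if no other one has a smaller value of $F$.

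\begin{theorem}\label{thm:landscape}
Let $\Sigma=\Id$ and fix $\eps>0$. With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(i)] Every sparse local minimizer $Q$ satisfies
$$M(1/\rho+\eps)\subseteq S_Q\subseteq M(\rho-\eps)$$
up to $\tO((s+\nu+|S_Q|)^2/n)$ indices.
\item[(ii)] Conversely, for every $S$ with $s+\nu+|S|\le n^{1-3\delta/2}$ and
$$M(1/\rho-\eps)\subseteq S\subseteq M(\rho+\eps),$$
there is a sparse local minimizer with $S_Q=S$ up to $\tO((s+\nu+|S|)^2/n)$ indices.
\item[(iii)] Best sparse local minimizers exist, and satisfy $M(1+\eps)\subseteq S_Q\subseteq M(1-\eps)$ up to $\tO((s+\nu)^2/n)$ indices.
\end{enumerate}
\end{theorem}

In each part the exceptions number $\tO(k^2/n)$ for the relevant size $k$. This is a polynomially small fraction of $k$, and there are no exceptions at all if $k\le n^{1/2-\delta}$.

\begin{remark}
The following heuristic explains the thresholds. Fix all factors but the $j$th, minimize over $(\mu_j,\sigma_j)$ and drop bounded terms. What remains of $F$ is
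$$\gamma\mapsto\gamma L-\frac{z_j^2}{2}\,\frac{\rho\gamma}{\rho\gamma+1-\gamma}.$$
This function would be linear if $\rho$ were $1$, and it is strictly concave for $\rho<1$. It has a local minimum at $0$ when $z_j^2<2L/\rho$ and one at $1$ when $z_j^2>2\rho L$. The two are equally deep when $z_j^2=2L$.
\end{remark}

\subsection{False discoveries}

Let $\FDP(Q)=|S_Q\setminus S_0|/\max(1,|S_Q|)$. Its expectation is the false discovery rate.

\begin{theorem}\label{thm:fdr}
Suppose that $L/\log(p/s)\to\Lambda$.
\begin{enumerate}
\item[(i)] Let $\Sigma$ be arbitrary and $\Lambda<1/\rho$. With probability tending to one, there is a sparse local minimizer with $\FDP(Q)\ge1-n^{-c}$ and $\gamma_j\ge1-n^{-c}$ for every $j\in S_Q$.
\item[(ii)] Let $\Sigma=\Id$ and $\nu^2\le sn^{1-\delta}$, and suppose that $|b_j|\ge\log n$ for at least $s/2$ indices. Each quantity below tends in probability to $1$ if $\Lambda<\Lambda^*$ and to $0$ if $\Lambda>\Lambda^*$.
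\begin{center}
\begin{tabular}{ll}
the smallest $\FDP$ of a sparse local minimizer: & $\Lambda^*=\rho$,\\
the $\FDP$ of a best sparse local minimizer: & $\Lambda^*=1$,\\
the largest $\FDP$ of a sparse local minimizer: & $\Lambda^*=1/\rho$.
\end{tabular}
\end{center}
\end{enumerate}
\end{theorem}

Since $\rho$ can be arbitrarily small, no prior with $w=p^{-a}$ and $a$ fixed excludes spurious solutions for all signal strengths. For large enough $\kappa$ there is a local minimizer at which almost every discovery is false, although each is reported with inclusion probability close to one.

\subsection{Coverage of marginal credible intervals}

As in \cite{rsc2020}, the marginal credible interval of a given level is the shortest interval with at least that probability under $Q$.

\begin{theorem}\label{thm:coverage}
Let $\Sigma=\Id$ and $s\to\infty$, and fix $q>0$. The following holds uniformly over sparse local minimizers with $(s+\nu+|S_Q|)^2\le sn^{1-\delta}$.
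\begin{enumerate}
\item[(i)] The proportion $\mathrm{cov}(Q)$ of non-zero coefficients that lie in their credible interval of level $2\Phi(q)-1$ satisfies
$$-\frac{|S_0\setminus S_Q|}{s}-o_P(1)\le\mathrm{cov}(Q)-\big(2\Phi(q\sqrt\rho)-1\big)\le o_P(1).$$
\item[(ii)] Let $\tilde I=n^{-1}\sum_i\Psi'(t_i)$. The intervals $m_j+g_j/\tilde I\pm q/\tilde I^{1/2}$ contain $b_j$ for a proportion $2\Phi(q)-1+o_P(1)$ of the indices $j\in S_0$.
\end{enumerate}
\end{theorem}

Even when all signals are selected, nominal $95\%$ intervals therefore have limiting coverage of about $89\%$ for $\rho=0.65$ and $45\%$ for $\rho=0.093$. The correction in (ii) is the one-step correction used for the debiased LASSO \cite{vandegeer2014}. It costs $O(np)$ operations, and it also applies to signals that $Q$ has missed.

\section{Variational algorithm}\label{sec:algorithm}

One parallel iteration computes $\eta$, $g$ and $d$ from the current $Q$, and replaces each factor by the minimizer of the bound with $\eta$ and the other factors held fixed. The new $(\mu_j,\sigma_j)$ minimizes the strictly convex function
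$$-\log\sigma+\bl E|\mu+\sigma Z|-(g_j+d_jm_j)\mu+\tfrac12d_j(\mu^2+\sigma^2).$$
Since $E|\mu+\sigma Z|=\mu(2\Phi(\mu/\sigma)-1)+2\sigma\Phi'(\mu/\sigma)$, the new parameters solve
\begin{align}
d_j\mu+\bl(2\Phi(\mu/\sigma)-1)&=g_j+d_jm_j,\label{U1}\\
d_j\sigma^2+2\bl\sigma\Phi'(\mu/\sigma)&=1,\label{U2}\\
\log\frac{\gamma}{1-\gamma}&=\tfrac12d_j\mu^2-L+\log\sigma-\tfrac12(1-d_j\sigma^2).\label{U3}
\end{align}
Evaluated at the current parameters, \eqref{U1} and \eqref{U2} say that $\partial_{\mu_j}F=\partial_{\sigma_j}F=0$. When they hold, $\partial_{\gamma_j}F$ equals the left side of \eqref{U3} minus the right side. The fixed points are therefore the stationary points of $F$.

\begin{theorem}\label{thm:algorithm}
Let $\Sigma=\Id$ and $\alpha=0$, and fix $\eps>0$. With probability tending to one, the following holds for every model $S$ with $k=s+\nu+|S|+\|b_{S^c}\|^2\le n^{1-\delta}$. Start from $\gamma=1_S$, $\mu=\hat\beta^S$ and $\sigma_j=1$. For $1\le l\le n^{\delta/2}$, the $l$th iterate $Q_l$ satisfies $E_{Q_l}\|\beta-b\|^2\lesssim k$ and, up to $\tO(lk^2/n)$ indices,
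$$\big(S\cap M(\rho+\eps)\big)\cup M(1/\rho+\eps)\ \subseteq\ S_{Q_l}\ \subseteq\ \big(S\cap M(\rho-\eps)\big)\cup M(1/\rho-\eps).$$
If $k\le n^{1/2-\delta}$, this holds for all $l\ge1$ and without exceptions.
\end{theorem}

One admissible start is the screened set $S=\{j:|\sum_ia_{ij}(y_i-\frac12)|>\log n\}$. By Gaussian integration by parts and a union bound, these sums equal $Ib_j+O(\sqrt{\log n})$ with probability tending to one. Hence $S\subseteq S_0\cap M(1/\rho+\eps)$ and $\|b_{S^c}\|^2\lesssim s$. From this start the algorithm thresholds at $2L/\rho$, whereas the best local minimizer thresholds at $2L$.

This loses power when the prior is well calibrated. When the prior is too weak, it can protect a good start from a failure of the posterior itself.

\begin{proposition}\label{prop:posterior}
If $\Sigma=\Id$, $w=1/2$ and $p\ge n\log^5n$, then the posterior probability of $\{\|\theta\|^2\le cp\}$ tends to zero in probability. In particular, the posterior is inconsistent.
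\end{proposition}

For example, take $w=1/2$, $\lambda=1$, $\alpha=0$, $\kappa=2\sqrt2$, $p\asymp n^{1.1}$ and $s\asymp n^{0.4}$ equal coefficients, with $\delta=0.1$. Then $\rho<\Lambda=5/7<1$. The posterior is inconsistent, and the best sparse local minimizer has $\FDP\to1$. Nevertheless, the first $n^{0.05}$ iterates from the screened start are consistent and have $\FDP\to0$. Good behaviour of the algorithm thus need not come from the posterior that it approximates.

\section{Discussion}\label{sec:discussion}

For independent Gaussian features, these results answer both questions raised in \cite{rsc2020}. The false discovery rate vanishes at every sparse local minimizer when $L/\log(p/s)$ exceeds $1/\rho$, and between $\rho$ and $1/\rho$ it depends on which local minimizer is found. Marginal credible intervals undercover by an explicit amount, which can be corrected.

There are several limits. The results are asymptotic, concern sparse local minimizers, and keep $\lambda$ fixed as in practice. They do not cover the choice $\lambda\asymp\sqrt{n\log p}$ made in the theorems of \cite{rsc2020}. For correlated features we prove Theorem \ref{thm:stepwise}, Theorem \ref{thm:fdr}(i) and the existence result in Lemma \ref{lem:tilt}, but not a complete classification. Finally, we do not claim to reproduce the simulations of \cite{rsc2020}. The intervals in their first experiment have reported length $2.87$, whereas the variance $1/(nJ)$ given by \eqref{U2} near the truth corresponds to a length of about $0.58$.

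\section{Proofs}\label{sec:proofs}

Put $\tau_i=\alpha+x_i^T\theta_0$ and $\bt=\Sigma\theta_0/\kappa$. Then $x_i$ is the sum of $\bt(\tau_i-\alpha)/\kappa$ and a $N(0,\Sigma-\bt\bt^T)$ vector independent of $(\tau_i,y_i)$. Conditionally on $(\tau,y)$, therefore,
\begin{equation}\label{xi}
\xi\sim N\big(\zeta\bt,\ \hat I(\Sigma-\bt\bt^T)\big),
\end{equation}
where $\hat I=n^{-1}\sum_i(y_i-\Psi(\tau_i))^2=I+O_P(n^{-1/2})$ and $\zeta=\theta_0^T\xi/\kappa=O_P(1)$. Define $\bar I<\bar J$ as in \eqref{rho}, with an extra factor $Z^2$ inside the expectations. The same decomposition gives
$$\mI:=E[\Psi'(\tau_1)x_1x_1^T]=I(\Sigma-\bt\bt^T)+\bar I\bt\bt^T,\qquad J_j:=E[\omega(\tau_1)x_{1j}^2]=J(1-\bt_j^2)+\bar J\bt_j^2 .$$
Thus $\mI$ has eigenvalues in $[c,C]$, and $I_j:=\mI_{jj}\le J_j-c$. We use the notation
$$h=m-b,\qquad e=g-\xi+\mI h,\qquad \mL(u)=\xi^Tu-\tfrac12u^T\mI u,\qquad N(Q)=s+\sum_j\gamma_j+E_Q\|\beta-b\|^2 .$$
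By Cauchy--Schwarz, $\|h\|_1\le E_Q\|\beta-b\|_1\le N(Q)$.

Each of the following lemmas holds on an event of probability tending to one, simultaneously for all the objects it mentions. All $o(1)$ terms are uniform.

\begin{lemma}\label{lem:design}
For non-empty sets $R$ of rows and $T$ of columns, the following bounds hold.
\begin{enumerate}
\item[(a)] $\|A_{R,T}\|\lesssim\sqrt{(|R|+|T|)/n}$. In particular, $\max_{i,j}|a_{ij}|\lesssim n^{-1/2}$.
\item[(b)] For $f\in\{1,\Psi',\omega\}$ and $|T|\le n$, the $T\times T$ block of $n^{-1}\sum_if(\tau_i)x_ix_i^T$ differs from its expectation by $\tO(\sqrt{|T|/n})$ in operator norm.
\item[(c)] $\sum_i|\tau_i|\le Cn$, and $\sum_{i\in R}a_{ij}^2\ge c$ for all $j$ whenever $|R|\ge n/2$.
\item[(d)] $\|\xi\|_\infty\le C\sqrt L$ and $\sum_j\exp\{\xi_j^2/(I_j+J_j)-L\}\le L\nu$.
\end{enumerate}
\end{lemma}

The next lemma expands the objective. It applies in particular to every $Q$ with $N(Q)\lesssim N$.

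\begin{lemma}\label{lem:expand}
Let $1\le N\le n^{1-\delta/2}$, $v\ge0$ and $\|h\|^2+\|h\|_1+\|v\|_1\lesssim N$. Then:
\begin{enumerate}
\item[(a)] $\|Ah\|\lesssim\sqrt N$, $\|e\|_{(N)}\lesssim N/\sqrt n$ and $|h^Te|\lesssim N^{3/2}/\sqrt n$.
\item[(b)] $|d_j-J_j|+|\partial_{m_j}^2D-I_j|\lesssim\sqrt{N/n}$, $|\partial_{m_j}\partial_{v_j}D|\lesssim n^{-1/2}$ and $|\partial^2_{v_j}D|\lesssim n^{-1}$.
\item[(c)] $D(m,v)=-\ell(b)-\mL(h)+\frac12\sum_jJ_jv_j+\tO(N^{3/2}/\sqrt n)$.
\end{enumerate}
\end{lemma}

We call $j$ \emph{exceptional} if $|e_j|>1/2$. By (a), the number of exceptional indices is $\tO(N^2/n)$.

\begin{lemma}\label{lem:concave}
Let $s\le k\le2n^{1-\delta}$. If $\|u\|_1\lesssim\sqrt k\|u\|$ and $\ell(b)-\ell(b+u)\lesssim k+\sqrt k\|u\|$, then $\|u\|^2\lesssim k$. In particular, if $|S|\le2k$ and some $\beta$ supported on $S$ has $\|\beta-b\|^2\lesssim k$, then $\hat\beta^S$ exists and $\|\hat\beta^S-b\|^2\lesssim k$.
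\end{lemma}

The last two lemmas give necessary conditions for a local minimum and a supply of local minima.

\begin{lemma}\label{lem:local}
Let $Q$ be a sparse local minimizer and $k=s+\nu+\sum_j\gamma_j$. Then $N(Q)\lesssim k$ and, for all $j$,
$$\gamma_j(1-\gamma_j)\mu_j^2\le C,\qquad\min(\gamma_j,1-\gamma_j)\le C/L,\qquad J_j\sigma_j^2=1+o(1).$$
Moreover,
\begin{align*}
j\in S_Q:&\qquad J_jm_j^2\ge(2-o(1))L,\qquad |g_j|+|\mu_j-m_j|\le C/\sqrt L,\\
j\notin S_Q:&\qquad g_j^2\le(2+o(1))J_jL,\qquad |\mu_j|\le C\sqrt L,\qquad |m_j|\le C/\sqrt L.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:tilt}
Fix $\eps>0$ and let $r_j=I_j/J_j$. Let $L_j\in[(r_j+\eps)L,(1/r_j-\eps)L]$ be any numbers, possibly depending on the data, with $k=s+\nu+\#\{j:L_j<L\}\le n^{1-3\delta/2}$. There is a sparse local minimizer $Q$ of $F$ with $N(Q)\lesssim k$, with $\min(\gamma_j,1-\gamma_j)\le n^{-c}$ for all $j$, and with
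\begin{equation}\label{tilted}
I_jm_j^2\ge(2-o(1))L_j\quad(j\in S_Q),\qquad g_j^2\le(2+o(1))I_jL_j\quad(j\notin S_Q).
\end{equation}
Best sparse local minimizers exist, and each has these properties with all $L_j=L$.
\end{lemma}

We often use the following form of \eqref{U1}, which holds whenever $\gamma_j>0$ and $\partial_{\mu_j}F=0$:
\begin{equation}\label{gform}
g_j=d_j(1-\gamma_j)\mu_j+\bl(2\Phi(\mu_j/\sigma_j)-1).
\end{equation}
Both terms on the right have the sign of $\mu_j$.

\begin{proof}[Proof of Theorem \ref{thm:stepwise}]
Part (i) is contained in Lemma \ref{lem:local}. That lemma also gives $\|g\|_\infty\le C\sqrt L$ and, since $|S\cup S_0|\le2k$, the bound $\|h\|_1\le\sqrt{2k}\|h\|+Ck\sqrt L$. By Lemma \ref{lem:expand},
$$c\|h\|^2\le h^T\mI h=h^T(\xi-g+e)\le C\sqrt L\|h\|_1+o(k).$$
Hence $\|h\|^2\le CkL$.

We next show that at most $Ck$ indices have $\gamma_j\ge L^{-2}$. Such an index has $J_j\mu_j^2\ge(2-o(1))L$ by \eqref{U3}. If it lies outside $S$, then $g_j^2\ge(2-o(1))J_jL$ by \eqref{gform} and (i). By Lemma \ref{lem:design}(d), at most $\nu$ indices have $\xi_j^2\ge(2J_j-c)L$, for $c$ small enough. The remaining ones satisfy $|e_j-(\mI h)_j|=|g_j-\xi_j|\ge c\sqrt L$, so there are at most $C\|h\|^2/L+o(k)\le Ck$ of them.

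Let $\pi_j=\gamma_j(1-\gamma_j)|\mu_j|$. If $\gamma_j\ge L^{-2}$, then $\pi_j^2\le C/\mu_j^2\le C/L$. Otherwise $\pi_j^2\le C\gamma_j^2L\le C\gamma_j/L$. Thus $\|\pi\|^2\le Ck/L$. Since $|m_j|\le2\pi_j$ off $S$ and $|g_j|\le C\pi_j+\bl$ on $S$,
$$\|m_{S^c}\|^2+\|g_S\|^2\le Ck/L.$$
Lemma \ref{lem:concave}, applied to the restriction of $m$ to $S$, shows that $\hat\beta^S$ exists and $\|\hat\beta^S-b\|^2\lesssim k$. Put $u=m-\hat\beta^S$ and $\hat g=\nabla\ell(\hat\beta^S)$. Lemma \ref{lem:expand}(a) at $(m,v)$ and at $(\hat\beta^S,0)$ gives $\|g-\hat g+\mI u\|_{(2k)}\lesssim k/\sqrt n$. As $\hat g_S=0$ and $u_{S^c}=m_{S^c}$, it follows that $\|\mI_{S,S}u_S\|^2\le Ck/L$. Therefore
\begin{equation}\label{closeMLE}
\|u\|^2+\|g-\hat g\|_{(2k)}^2\le Ck/L .
\end{equation}
By Lemma \ref{lem:expand}(b), $\hat d_j=J_j+o(1)$ and $\iota_j\le\hat H_{jj}=I_j+o(1)$. This proves (ii).

By \eqref{closeMLE}, for any fixed $\eps'>0$ all but $Ck/(\eps'L)^2$ indices have $|u_j|+|g_j-\hat g_j|\le\eps'\sqrt L$. For $\eps'$ small, Lemma \ref{lem:local} shows that these satisfy $\hat d_j(\hat\beta_j^S)^2\ge(1-\eps)2L$ if $j\in S$, and $\hat g_j^2/\hat d_j\le(1+\eps)2L$ if $j\notin S$. Substituting $\hat d_j=\iota_j/\rho_j$ gives (iii).
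\end{proof}

When $\Sigma=\Id$, the vector $\bt=b/(\kappa\sqrt n)$ has unit length and
\begin{equation}\label{identity}
g_j+Im_j-\sqrt Iz_j=e_j-(\bar I-I)\bt_j\,\bt^Th .
\end{equation}
Since $|b_j|\le C(|z_j|+\sqrt L)$, under the hypotheses of Lemma \ref{lem:expand} every non-exceptional index satisfies
\begin{equation}\label{decouple}
|g_j+Im_j-\sqrt Iz_j|\le1+n^{-\delta/5}|z_j|.
\end{equation}
Furthermore, $|z_j|\le L$ implies $\bt_j=o(1)$, and hence $(I_j,J_j,r_j)=(I,J,\rho)+o(1)$. It suffices to prove the remaining theorems for small $\eps$.

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Let $Q$ be a sparse local minimizer and let $j$ be non-exceptional. By Lemma \ref{lem:local} and \eqref{decouple},
\begin{equation}\label{branches}
\begin{split}
j\notin S_Q&\ \Longrightarrow\ |z_j|\le C\sqrt L\ \text{ and }\ z_j=g_j/\sqrt I+O(1),\\
j\in S_Q&\ \Longrightarrow\ |z_j|>L\ \text{ or }\ z_j=\sqrt I\,m_j+O(1).
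\end{split}
\end{equation}

(i) Combining \eqref{branches} with Lemma \ref{lem:local} gives $z_j^2\le(2+o(1))L/\rho$ off $S_Q$ and $z_j^2\ge(2-o(1))\rho L$ on $S_Q$. There are $\tO(k^2/n)$ exceptional indices, where $k=s+\nu+\sum_j\gamma_j$, so it remains to bound $k$. A non-exceptional $j\notin S_Q\cup S_0$ has $d_j|\mu_j|\le|\xi_j|+C$ by \eqref{U1} and \eqref{decouple}. Since $2d_j\ge I+J+c$, equation \eqref{U3} yields
\begin{equation}\label{nullgamma}
\gamma_j\le C\exp\{\xi_j^2/(I+J)-L\}.
\end{equation}
By Lemma \ref{lem:design}(d), $k\lesssim s+\nu+|S_Q|+k^2/n$. The last term can be absorbed because $k\le2n^{1-\delta}$.

(ii) Apply Lemma \ref{lem:tilt} with $L_j=(r_j+\eps/2)L$ on $S$ and $L_j=(1/r_j-\eps/2)L$ off $S$. By \eqref{tilted} and \eqref{branches}, a non-exceptional $j\in S\setminus S_Q$ would have $z_j^2\le(2+o(1))(\rho+\eps/2)L$, contradicting $S\subseteq M(\rho+\eps)$. A non-exceptional $j\in S_Q\setminus S$ would have $z_j^2\ge(2-o(1))(1/\rho-\eps/2)L$, contradicting $M(1/\rho-\eps)\subseteq S$.

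(iii) Combine \eqref{branches} with the last assertion of Lemma \ref{lem:tilt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
We first count large scores. If $u>0$ is fixed and $u\Lambda<1$, then with probability tending to one
\begin{equation}\label{count}
pe^{-uL}\lesssim\#\{j:|\bt_j|\le1/L,\ \xi_j^2>2uIL\}.
\end{equation}
Indeed, at most $CL^2$ indices have $|\bt_j|>1/L$, and each row of $\Sigma$ has at most $CL^4$ entries exceeding $L^{-2}$ in absolute value. A greedy choice gives $cp/L^4$ indices with $|\bt_j|\le1/L$ and pairwise correlations at most $L^{-2}$ in absolute value. Under \eqref{xi}, their scores have means $O_P(1/L)$, variances $I+O_P(L^{-2})$ and covariances $O_P(L^{-2})$. The events $\{\sqrt{2uIL}<\xi_j<L^{2/3}\}$ thus have probabilities of order $e^{-uL}/\sqrt L$. On $[0,L^{2/3}]^2$, each bivariate density is $1+o_P(1)$ times the product of its marginals. Since $pe^{-uL}\ge n^c$, Chebyshev's inequality proves \eqref{count}.

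(i) Choose $\eps$ small, with $\rho+2\eps<\min(1,1/\Lambda)$. By \eqref{count}, for some $c_1\in(0,\delta/4)$ there is a set $U$ of $\lceil n^{c_1}(s+\nu)\rceil$ indices with $|\bt_j|\le1/L$ and $\xi_j^2>2(\rho+2\eps)IL$. Let $Q$ be given by Lemma \ref{lem:tilt}, with $L_j=(r_j+\eps)L$ on $U$ and $L_j=L$ elsewhere. Then $N(Q)\lesssim|U|$. It suffices to show $|U|\lesssim|S_Q|$, so we may assume $|S_Q|\le|U|/2$.

Put $T=S_Q\cup S_0$. Off $T$ we have $\gamma_j\le n^{-c}$ and $\mu_j^2\le CL$, so $\|h_{T^c}\|^2\lesssim n^{-c}|U|$. Also $\|(\mI h)_T\|=\|(\xi-g+e)_T\|\lesssim\sqrt{|T|}+|U|/\sqrt n$. Hence $\|h\|^2\lesssim|S_Q|+n^{-c}|U|$. By \eqref{tilted}, each $j\in U\setminus S_Q$ has $|g_j-\xi_j|\ge1$. Therefore
$$|U|/2\le\|(e-\mI h)_U\|^2\lesssim|S_Q|+n^{-c}|U|,$$
as required.

(ii) If $u\Lambda<1$, then $|M(u)|\ge n^cs$ by \eqref{count}. If $u\Lambda>1$, then $|M(u)\setminus S_0|\le n^{-c}s$ by \eqref{xi} and Markov's inequality. Both bounds hold with probability tending to one. For fixed $u$, the set $M(u)$ contains all indices with $|b_j|\ge\log n$. The condition on $\nu$ makes the number of exceptions in Theorem \ref{thm:landscape}(i) and (iii) equal to $o(s+|S_Q|)$. In particular, every sparse local minimizer has $|S_Q|\ge s/3$.

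Theorem \ref{thm:landscape}(i) now shows, uniformly over sparse local minimizers, that $|S_Q|/s\to\infty$ if $\Lambda<\rho$, and that $|S_Q\setminus S_0|=o(|S_Q|)$ if $\Lambda>1/\rho$. Part (iii) of that theorem gives the transition at $\Lambda=1$ in the same way. If $\Lambda>\rho$, part (ii) with $S=M(1/\rho-\eps)$ gives a local minimizer with $\FDP\to0$. The remaining claim, for $\Lambda<1/\rho$, was proved in (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
Put $k=s+\nu+|S_Q|$. The proof of Theorem \ref{thm:landscape}(i) shows that $N(Q)\lesssim k$. By \eqref{gform} and Lemma \ref{lem:local}, $|m^Tg|\le CL\sum_j\gamma_j+\bl\|m\|_1\lesssim k$, and also $|h^Tg|\le\|h\|_1\|g\|_\infty\lesssim k$. Hence $|\bt^Tg|\lesssim k/\sqrt n$. Since $\mI\bt=\bar I\bt$ and $\bt$ is $s$-sparse,
$$\bar I\,\bt^Th=\bt^T(\xi-g+e)=\zeta+\tO(k/\sqrt n).$$
By \eqref{identity},
\begin{equation}\label{onestep}
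\sum_{j\in S_0}(h_j+g_j/I-\xi_j/I)^2\le C\zeta^2+\tO(k^2/n)=o_P(s).
\end{equation}
By \eqref{xi}, the vector $\xi_{S_0}/\sqrt I$ can be coupled with a standard normal vector at Euclidean distance $O_P(1)$. The empirical distribution of its entries therefore converges to $N(0,1)$ in probability.

Lemma \ref{lem:expand}(a) gives $|\tilde I-I|\lesssim\sqrt{k/n}$ with probability tending to one. Since $\|g\|_\infty\le C\sqrt L$, part (ii) follows from \eqref{onestep}.

For (i), Lemma \ref{lem:local} shows that the credible interval is $\{0\}$ if $j\notin S_Q$. If $j\in S_Q$, then $\gamma_j\to1$ and $|\mu_j|/\sigma_j\to\infty$, so the interval is $\mu_j\pm(q+o(1))\sigma_j$. For all but $o_P(s)$ indices in $S_0\cap S_Q$, \eqref{onestep} and Lemma \ref{lem:local} give $\mu_j-b_j=\xi_j/I+o_P(1)$. Since $\sum_j\bt_j^2=1$, also $\sigma_j^2=1/J+o(1)$ for all but $o(s)$ indices. Up to $o_P(s)$ indices, the covered signals are thus the $j\in S_0\cap S_Q$ with $|\xi_j|/\sqrt I\le q\sqrt\rho$.
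\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Lemma \ref{lem:concave} gives $N(Q_0)\lesssim k$. Suppose inductively that $N(Q_{l'})\le\bar N:=kn^{\delta/8}$ for all $l'<l$. Let $\mathcal E$ contain the indices that are exceptional at $(\hat\beta^S,0)$ or at one of these iterates. Then $|\mathcal E|\lesssim l\bar N^2/n\le kn^{-\delta/4}$ for $l\le n^{\delta/2}$. If $k\le n^{1/2-\delta}$, then $\mathcal E$ is empty for every $l$. We prove the inclusions outside $\mathcal E$, and then show $N(Q_l)\lesssim k$ with constants independent of $l$. This closes the induction and improves the bound on $|\mathcal E|$ to $\tO(lk^2/n)$. A superscript $+$ denotes the result of one update.

\textbf{The selected model.} If $|b_j|>n^{1/2-\delta/4}$, then $|h_j|+|g_j|\lesssim\bar N^{1/2}$ gives $\mu_j^+=(1+o(1))b_j$, so $j$ is selected. Consider any other $j\notin\mathcal E$, and put $m_j^*=z_j/\sqrt I$. Here $d_j=J+O(n^{-c})$, so \eqref{U1}--\eqref{U3} and \eqref{decouple} give
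\begin{align*}
\mu_j^+&=\rho m_j^*+(1-\rho)m_j+O\big(1+n^{-c}(|m_j^*|+|m_j|)\big),\\
\log\frac{\gamma_j^+}{1-\gamma_j^+}&=(\tfrac12+o(1))J(\mu_j^+)^2-L+O(1).
\end{align*}
Let $\Delta_j=C_1(1+n^{-c}|m_j^*|)$ with $C_1$ large. Initially $m_j=0$ if $j\notin S$, while $|m_j-m_j^*|\le\Delta_j$ if $j\in S$, by \eqref{decouple} at $(\hat\beta^S,0)$.

If $m_j$ is within $\Delta_j$ of the segment from $0$ to $m_j^*$, then $\mu_j^+$ is within $\Delta_j$ of the segment from $\rho m_j^*$ to $m_j^*$. Then $m_j^+=\gamma_j^+\mu_j^+$ is again within $\Delta_j$ of the first segment, so both properties persist. Now $J(\rho m_j^*)^2=\rho z_j^2$ and $J(m_j^*)^2=z_j^2/\rho$. Thus $j$ is always selected if $j\in M(1/\rho+\eps)$, and never if $j\notin M(\rho-\eps)$.

Suppose next that $j\notin M(1/\rho+\eps)$, so that $\Delta_j=O(1)$ and $|\mu_j^+|\le C\sqrt L$. If $j\notin S\cup M(1/\rho-\eps)$, then $|m_j|\le1$ implies $\mu_j^+=\rho m_j^*+O(1)$, hence $\gamma_j^+\le n^{-c}$ and $|m_j^+|\le1$. If $j\in S\cap M(\rho+\eps)$, then $|m_j-m_j^*|\le\Delta_j$ implies $\gamma_j^+\ge1-n^{-c}$ and $|m_j^+-m_j^*|\le(1-\rho)\Delta_j+C\le\Delta_j$. This proves the inclusions.

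\textbf{The size of the iterates.} Put $T=S_0\cup S\cup M(1/\rho-\eps)\cup\mathcal E$. By Lemma \ref{lem:design}(d), $|T|\lesssim k$. Off $T$, we have just seen that $d_j|\mu_j^+|\le|\xi_j|+C$, so $\gamma_j^+$ obeys \eqref{nullgamma}. Hence $\sum_j\gamma_j^++\|h^+_{T^c}\|^2\lesssim k$. For every $j$, equations \eqref{U2} and \eqref{U3} imply $v_j^+\le CL\gamma_j^+$ and $|m_j^+-\mu_j^+|\le C\sqrt L$.

Let $\mJ=\mathrm{diag}(J_j)$. Since $\mu_j^+=m_j+g_j/d_j+O(\bl)$ and $\bar N/\sqrt n\le\sqrt k$, Lemma \ref{lem:expand} gives
$$\big\|\big(h^+-(\Id-\mJ^{-1}\mI)h\big)_T\big\|\lesssim\sqrt k .$$
As $\alpha=0$, the variable $\Psi'(\kappa Z)$ is a decreasing function of $Z^2$, so $\bar I\le I$. Given $u\in\R^p$, change its signs to agree with those of $\bt$. Non-negativity of the quadratic form $\mI$ at the resulting vector says that $\sum_{j\ne j'}|\mI_{jj'}u_ju_{j'}|\le\sum_jI_ju_j^2$. Therefore $c\,\Id\preceq\mI\preceq2\,\mathrm{diag}(I_j)\preceq2\mJ-c\,\Id$, and
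$$\|\mJ^{1/2}h^+\|\le(1-c)\|\mJ^{1/2}h\|+\tO(\sqrt k).$$
Iterating from $Q_0$ gives $\|h\|\lesssim\sqrt k$ at time $l$, and so $N(Q_l)\lesssim k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:posterior}]
For small $c$, the event has prior probability at most $e^{-cp}$ by Chernoff's bound. Since the likelihood is at most one, it suffices to bound the marginal likelihood below by $e^{-Cn\log^4n}$.

With probability tending to one, $\max_i\|x_i\|^2\le2p$ and the supports $U$ with $X_UX_U^T\succeq(p/6)\Id$ have prior mass at least $1/2$. The latter follows from Gaussian singular value bounds \cite{vershynin2018}, Fubini's theorem and Markov's inequality. Fix such a $U$ and let $P$ be the prior for $\theta$ conditioned on it. For $a=\sqrt p\log^2n$, there is a $u$ supported on $U$ with $x_i^Tu=a(2y_i-1)$ for all $i$ and $\|u\|^2\le6a^2n/p$. The translate $P'$ of $P$ by $u$ satisfies
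$$\mathrm{KL}(P'\|P)=\sum_j\big(\lambda|u_j|+e^{-\lambda|u_j|}-1\big)\le\lambda^2\|u\|^2/2\le Cn\log^4n .$$
Under $P$, each $x_i^T\theta$ has subexponential norm at most $C\sqrt p$. Hence
$$-E_{P'}\ell\le n\log2+\sum_iE_P(|\alpha+x_i^T\theta|-a)_+\le Cn.$$
The claim follows from $\log E_Pe^{\ell}\ge E_{P'}\ell-\mathrm{KL}(P'\|P)$.
\end{proof}

\section{Technical results}\label{sec:technical}

\subsection{Expansion of the objective}

\begin{proof}[Proof of Lemma \ref{lem:design}]
We use two standard bounds \cite{vershynin2018}, each valid with probability at least $1-2e^{-u}$. A Gaussian $|R|\times|T|$ matrix with independent centred rows of bounded covariance has norm at most $C\sqrt{|R|+|T|+u}$. The empirical second moment matrix of $n$ independent subgaussian vectors in $\R^{|T|}$ deviates from its mean by at most $C\{\sqrt{(|T|+u)/n}+(|T|+u)/n\}$. Apply the first to $X_{R,T}$ with $u=C(|R|+|T|)\log n$, and the second to the vectors $f(\tau_i)^{1/2}x_{i,T}$ with $u=C|T|\log n$. Union bounds give (a) and (b).

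For (c), use the law of large numbers and note that, by Hoeffding's inequality, every column has at least $3n/4$ entries with $|x_{ij}|\ge0.1$. For (d), the conditional law \eqref{xi} of $\xi_j$ has mean at most $|\zeta|$ in absolute value and variance at most $I_j+o_P(1)$. This gives the bound on $\|\xi\|_\infty$. Since $I_j+J_j\ge2I_j+c$, it also bounds the conditional mean of $\exp\{\xi_j^2/(I_j+J_j)\}$ by $Ce^{C\zeta^2}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Let $G(t,V)=\psi(\sqrt{t^2+V})$. The function $u\mapsto\psi(\sqrt u)$ is smooth on $[0,\infty)$, and its $l$th derivative is $O((1+u)^{1/2-l})$. All partial derivatives of $G$ of orders one to three are therefore bounded. Moreover, $2G_V(t,0)=\omega(t)$ and $G_{tt}(t,0)=\Psi'(t)$.

Sort the entries of $h$ by size and cut them into blocks of length $\lceil N\rceil$. This writes $h$ as a sum of $\lceil N\rceil$-sparse vectors $h^{(l)}$ with
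\begin{equation}\label{blocks}
\sum_l\|h^{(l)}\|\le\|h\|+\|h\|_1/\sqrt N .
\end{equation}
Lemma \ref{lem:design}(a) now gives $\|Ah\|\lesssim\sqrt N$, $\|Ah\|_{(N)}\lesssim N/\sqrt n$ and $V_i\lesssim N/n$.

(a) By Taylor's formula, $g=\xi-A^T\mathrm{diag}(\Psi'(\tau_i))Ah-A^Tr$, where
$$|r_i|\le C\min\{|(Ah)_i|,(Ah)_i^2\}+CV_i .$$
Use the linear bound for the $\lceil N\rceil$ largest entries of $Ah$. Use the quadratic bound for the others, which are $\tO(\sqrt{N/n})$. This gives $\|r\|\lesssim N/\sqrt n$, and hence $\|A^Tr\|_{(N)}\lesssim N/\sqrt n$. By Lemma \ref{lem:design}(b) and \eqref{blocks}, replacing $A^T\mathrm{diag}(\Psi'(\tau_i))A$ by $\mI$ causes an error of the same order in $\|\cdot\|_{(N)}$. The bound on $h^Te$ follows from \eqref{blocks}.

(b) We have $d_j=2\sum_ia_{ij}^2G_V(t_i,V_i)$ and $\partial_{m_j}^2D=\sum_ia_{ij}^2G_{tt}(t_i,V_i)$. Replacing $(t_i,V_i)$ by $(\tau_i,0)$ changes these sums by at most $C\sum_ia_{ij}^2(|(Ah)_i|+V_i)\lesssim\sqrt{N/n}$. Now apply Lemma \ref{lem:design}(b) with $T=\{j\}$. The other two derivatives are bounded by $C\sum_i|a_{ij}|^3$ and $C\sum_ia_{ij}^4$.

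(c) Integrate (a) along the segment from $(b,0)$ to $(m,0)$. Then integrate the estimate for $d_j$ along the segment from $(m,0)$ to $(m,v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
We may assume $\|u\|\ge\sqrt k$. Put $r=\min(\|u\|,n^{1/2-\delta/4})$ and $u'=ru/\|u\|$. Then $\|u'\|_1\lesssim\sqrt k\,r\le r^2$, and $\ell(b)-\ell(b+u')\lesssim\sqrt k\,r$ by concavity. Lemma \ref{lem:expand}(c) with $N=r^2$ bounds the same difference below by $cr^2-\tO(\sqrt k\,r)$. Hence $r\lesssim\sqrt k$, which forces $r=\|u\|$.

For the second claim, Lemma \ref{lem:expand}(c) gives $\ell(b)-\ell(\beta)\lesssim k$. The first claim then confines all vectors supported on $S$ with log-likelihood at least $\ell(\beta)$ to a ball of radius $\tO(\sqrt k)$ about $b$. The maximizer is unique because the columns of $A$ in $S$ are linearly independent, by Lemma \ref{lem:design}(b).
\end{proof}

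\subsection{Necessary conditions for a local minimum}

\begin{proof}[Proof of Lemma \ref{lem:local}]
\textbf{First-order conditions.} Since $\omega\le1/4$, we have $d_j\le1$. By \eqref{U2}, $\sigma_j\ge1/2$ and $d_j\sigma_j^2\le1$. Then \eqref{U3} gives $1-\gamma_j\le C\exp(L-d_j\mu_j^2/2)$, so that $(1-\gamma_j)d_j\mu_j^2\le CL$. With \eqref{gform}, this yields
$$|g_j|\le C\sqrt L,\qquad g_jm_j\ge0,\qquad d_jv_j\le CL\gamma_j .$$
Let $\bar\eta=1+n^{-1}\sum_i\eta_i$. At least half of the $\eta_i$ are at most $2\bar\eta$, and $\omega(\eta)\ge c/(1+\eta)$. Lemma \ref{lem:design}(c) thus gives $d_j\ge c/\bar\eta$. In particular, $\mu_j^2\le CL\bar\eta$ off $S_Q$. It follows that
$$\|v\|_1\lesssim k\bar\eta,\qquad\|h\|_1\lesssim\sqrt k\|h\|+k\sqrt{\bar\eta}.$$
The decomposition \eqref{blocks} with $N=k$ and Lemma \ref{lem:design}(a) give $\|Ah\|\lesssim\|h\|+\sqrt{k\bar\eta}$. Averaging $\eta_i\le|\tau_i|+|(Ah)_i|+\sqrt{V_i}$ over $i$ shows that $\bar\eta\lesssim1+(\|h\|+\sqrt{k\bar\eta})/\sqrt n$. Hence $\bar\eta\lesssim1+\|h\|/\sqrt n$.

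The function $D$ is convex in $m$, and $0\le G_V\le1/8$. Therefore
$$-\ell(m)\le D(m,v)\le D(b,v)-g^Th\le-\ell(b)+C\|v\|_1+C\sqrt{sL}\,\|h\|,$$
where we used $g_jh_j=g_jm_j\ge0$ off $S_0$. If $\|h\|\ge\sqrt k$, these bounds imply $\|h\|_1\lesssim\sqrt k\|h\|$ and $\ell(b)-\ell(m)\lesssim\sqrt k\|h\|$. By Lemma \ref{lem:concave}, $\|h\|^2\lesssim k$ in all cases. Consequently $\bar\eta\lesssim1$ and $N(Q)\lesssim k$. Lemma \ref{lem:expand} now gives $d_j=J_j+o(1)$, and \eqref{U2} gives $J_j\sigma_j^2=1+o(1)$.

\textbf{Second-order condition.} If $|\mu_j|>L$, then $(1-\gamma_j)\mu_j^2\le C$ by \eqref{U3}. Otherwise, vary $\gamma_j$ with $(\mu_j,\sigma_j)$ fixed. Then $m_j$ is linear in $\gamma_j$ with slope $\mu_j$, while $\partial_{\gamma_j}^2v_j=-2\mu_j^2$. By Lemma \ref{lem:expand}(b),
$$0\le\partial_{\gamma_j}^2F=\frac1{\gamma_j(1-\gamma_j)}-(J_j-I_j)\mu_j^2+o(1).$$
Since $J_j-I_j\ge c$, we obtain $\gamma_j(1-\gamma_j)\mu_j^2\le C$. If $\gamma_j\ge L^{-2}$, then $\mu_j^2\ge cL$ by \eqref{U3}. Hence $\min(\gamma_j,1-\gamma_j)\le C/L$ for every $j$.

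Finally, \eqref{U3} gives $d_j\mu_j^2\ge2L-C$ on $S_Q$ and $d_j\mu_j^2\le2L+C$ off $S_Q$. On $S_Q$ we have $(1-\gamma_j)|\mu_j|\le C/|\mu_j|\le C/\sqrt L$, and off $S_Q$ we have $\gamma_j|\mu_j|\le C/\sqrt L$. The remaining claims follow from \eqref{gform}.
\end{proof}

\subsection{Construction of local minimizers}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
\textbf{A lower bound on the objective.} Let $\bar\Pi$ be the product over $j$ of the measures $\delta_0+e^{-L}(2\pi)^{-1/2}d\beta_j$, so that $K(Q)=E_Q\log(dQ/d\bar\Pi)$. Put $\vartheta=1-1/L$ and $u=\beta-b$. With probability tending to one, $I-\vartheta\hat I\ge c/L$. On this event, \eqref{xi} gives, for some $c_0>0$,
\begin{align*}
\log E\big[e^{\vartheta\mL(u)}\mid\tau,y\big]
&=-\tfrac\vartheta2(I-\vartheta\hat I)\,u^T(\Sigma-\bt\bt^T)u+\vartheta\zeta\,\bt^Tu-\tfrac\vartheta2\bar I(\bt^Tu)^2\\
&\le C\zeta^2-2c_0\|u\|^2/L .
\end{align*}
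Writing $\|\beta\|_0$ for the size of the support, the integral
$$\mathcal Z=\int\exp\big\{\vartheta\mL(u)+c_0\|u\|^2/L+3\|\beta\|_0\big\}\,d\bar\Pi(\beta)$$
has conditional mean at most $e^{C\zeta^2}(1+Ce^{-L}\sqrt L)^p$. By Markov's inequality, $\log\mathcal Z\le C\nu\sqrt L+L$ with probability tending to one. Jensen's inequality gives, for every $Q$,
$$K(Q)-\vartheta E_Q\mL(u)\ge c_0E_Q\|u\|^2/L+3\sum_j\gamma_j-\log\mathcal Z .$$
If all $\sigma_j\ge1$, then $K(Q)/L\le\sum_j\gamma_j$, so the same bound with $2$ in place of $3$ holds for $\vartheta\{K(Q)-E_Q\mL(u)\}$. For general $Q$, raising each $\sigma_j$ to $\max(\sigma_j,1)$ does not decrease $E_Q\|u\|^2$, and it increases $K(Q)-E_Q\mL(u)$ by at most $\frac18\sum_j\gamma_j$. Hence, for all $Q$,
$$K(Q)-E_Q\mL(u)\ge cN(Q)/L-\tO(s+\nu).$$
Now $E_Q\mL(u)=\mL(h)-\frac12\sum_jI_jv_j$ and $I_j\le J_j$. Put $F_0=-\ell(b)+\bl\|b\|_1$. By Lemma \ref{lem:expand}(c), every $Q$ with $N(Q)\le n^{1-\delta/2}$ satisfies
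\begin{equation}\label{coercive}
F(Q)-F_0\ge cN(Q)/L-\tO(s+\nu).
\end{equation}

\textbf{The tilted problem.} We minimize
$$\tilde F(Q)=F(Q)+\sum_{j\in S_Q}(L_j-L)$$
over the set
$$\mathcal D=\big\{Q:N(Q)\le n^{1-\delta/2},\ \min(\gamma_j,1-\gamma_j)\le L^{-1/2}\text{ for all }j\big\}.$$
The minimum is attained. Indeed, along a minimizing sequence the quantities $\gamma_j\mu_j^2$ and $\gamma_j\sigma_j^2$ are bounded. Pass to a subsequence on which each $\gamma_j$ converges, and on which $(\mu_j,\sigma_j)$ converges whenever the limit of $\gamma_j$ is positive. The limit of $\sigma_j$ is then positive, because of the term $-\gamma_j\log\sigma_j$. If instead $\gamma_j\to0$, then $m_j\to0$ and the $j$th term of $K$ has a non-negative lower limit. Since $D$ and $N$ increase with $v_j$, taking $\delta_0$ for these factors gives a minimizer in $\mathcal D$.

Let $Q$ be any minimizer. The point $\gamma=1_{S_0}$, $\mu=b$, $\sigma_j=1$ lies in $\mathcal D$ and has $\tilde F-F_0\le CsL$. The tilt is at least $-kL$, so \eqref{coercive} gives $N(Q)\lesssim k$. The size constraint is therefore inactive, and $Q$ is sparse. It follows that $0<\gamma_j<1$, and that \eqref{U1}, \eqref{U2} and \eqref{gform} hold at $Q$. In particular $\sigma_j\asymp1$.

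\textbf{The constraints on $\gamma$ are inactive.} We compare $Q$ with the distributions obtained by switching one feature on or off. By Lemma \ref{lem:expand}(b), changing $(m_j,v_j)$ by $(a,a')$ with $a^2+|a'|\lesssim k$ changes $D$ by
\begin{equation}\label{flip}
-g_ja+\tfrac12I_ja^2+\tfrac12d_ja'+O\big(n^{-c}(a^2+|a'|)\big).
\end{equation}
Such a change keeps the size $N$ of order $\tO(k)$.

Suppose $\gamma_j\le L^{-1/2}$. By \eqref{gform} and Lemma \ref{lem:expand}(a), $|\mu_j|\le C|g_j|\lesssim\sqrt k$. Replace the $j$th factor by the normal law with mean $m_j+g_j/I_j$ and variance one. By \eqref{flip}, $\tilde F$ changes by at most $-(1-o(1))g_j^2/(2I_j)+L_j+C$. As $Q$ is a minimizer, $g_j^2\le(2+o(1))I_jL_j$. Together with \eqref{gform}, this implies
\begin{equation}\label{off}
\tfrac12d_j\mu_j^2\le(1+o(1))\frac{g_j^2}{2J_j}\le(1+o(1))r_jL_j\le(1-c)L .
\end{equation}

Suppose $\gamma_j\ge1-L^{-1/2}$. We claim that $I_jm_j^2\ge(2-o(1))L_j$, which is clear if $|\mu_j|>L$. Otherwise replace the $j$th factor by $\delta_0$. By \eqref{flip}, $\tilde F$ changes by at most $g_jm_j+\frac12I_jm_j^2-L_j+C\sqrt L$. Since $g_jm_j=o(1+m_j^2)$ by \eqref{gform}, the claim follows. Hence
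\begin{equation}\label{on}
\tfrac12d_j\mu_j^2\ge(1-o(1))L_j/r_j\ge(1+c)L .
\end{equation}
We have now proved \eqref{tilted}.

If $\gamma_j\in\{L^{-1/2},1-L^{-1/2}\}$, then $\partial_{\gamma_j}F=L-\frac12d_j\mu_j^2+O(\log L)$. By \eqref{off} and \eqref{on}, this is positive in the first case and negative in the second. Moving $\gamma_j$ slightly away from $1/2$ would then decrease $\tilde F$ within $\mathcal D$, which is impossible. So $Q$ is an interior point of $\mathcal D$. The tilt is constant near $Q$, and hence $Q$ is a local minimizer of $F$ itself. In particular \eqref{U3} holds, and \eqref{off} and \eqref{on} give $\min(\gamma_j,1-\gamma_j)\le n^{-c}$.

Finally, take all $L_j=L$, which is allowed for small $\eps$. Then $\tilde F=F$, and $\mathcal D$ contains every sparse local minimizer by Lemma \ref{lem:local}. The best sparse local minimizers are therefore exactly the minimizers of $F$ over $\mathcal D$.
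\end{proof}

\end{document}
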